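# Exact Stability Conditions and Linear Programming Synthesis for Distributed Resilient Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval observers in which agents on a fixed directed graph intersect their neighbors' estimates of a discrete-time plant with bounded Jacobians, bounded noise and arbitrary unknown inputs. Under a rank condition at every agent, Khajenejad, Brown and Martínez characterized the stability of a comparison system for given gains. They designed the gains by a mixed-integer program or by a conservative local rule. For a centered version of their observer, and without the rank condition, we show that one linear program decides whether stabilizing gains exist. If the test fails, no interval recursion based on the same first-order enclosure of the dynamics is stable. If it passes, constant gains computable in polynomial time minimize, among these recursions, the worst-case asymptotic width of every coordinate at every agent. A distributed iteration approaches this optimum. For linear plants that satisfy the rank condition, we construct coordinates with one step of memory in which the observer is stable whenever any distributed algorithm is. Without that memory, the existence of suitable coordinates is undecidable.

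## I. Introduction

A sensor network that monitors a safety-critical plant must deliver guaranteed bounds on the state, even when an adversary injects unbounded signals into actuators and sensors. Intervals suit this task because they are cheap to transmit and can be fused by intersection. The basic questions are when such a network can keep its intervals small, and how to find the gains that do so.

*Literature review.* Khajenejad, Brown and Martínez introduced intersection-based interval observers for linear plants [2], [3] and extended them to nonlinear plants [1]. Their main result, [1, Theorem 1], assumes that every agent can decouple the unknown input by itself. It states that, for given gains, a comparison system is stable if and only if some selection of neighbors yields a Schur matrix. This is sufficient for stability of the observer. The gains come either from a mixed-integer linear program, or from local programs under an additional assumption called collective positive detectability over neighborhoods (CPDN). Mixed-integer programs are also used in the later centralized design [4]. For a single linear system, linear programming designs are known [5], [6], and [5] shows that one gain is optimal for all performance outputs.

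Without unknown inputs, a linear plant admits a distributed point observer exactly when each source component of the graph is detectable [7], [8]. This condition also keeps the filter that intersects exact sets bounded [9], and [10] gives a distributed interval observer. With unknown inputs, the centralized theory is due to Hautus [11]. The distributed point observers of [12], [13] assume a local rank condition. The discrete-time designs of [14], [15] drop it, but use several exchanges per step. They also require the subspaces that the agents cannot reconstruct alone to intersect trivially.

Several of our tools come from elsewhere. Centered enclosures are classical [16]. Lagrange multipliers as policies, redundant linear coordinates, and linear programs for concave fixed-point equations are used in static program analysis [17], [18]. Related linear programs solve control problems for positive systems [19], [20]. Lemma 5 is a form of the Collatz–Wielandt principle [21], [22], combined with a perturbation argument from shortest path problems [23].

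*Contribution.*

1) We replace [1, Theorem 1] by necessary and sufficient conditions for a centered observer itself, with no rank assumption (Theorem 1). One linear program decides whether stabilizing gains exist. The same program decides the stabilizability of a class of *box recursions* that includes all time-varying and data-dependent gains.

2) We show that one constant design is asymptotically optimal in this class for all agents and coordinates at once, and compute it in polynomial time (Theorem 2). A distributed iteration finds stabilizing gains whenever they exist (Theorem 3). This removes the tradeoff between tractability and conservatism in [1].

3) For linear plants under the rank assumption of [1], we determine when *any* distributed interval observer exists. In that case interval intersection succeeds, in explicit coordinates with one step of memory (Theorem 4).

4) In the same linear setting, we prove that the existence of suitable memoryless coordinates is undecidable (Theorem 5).

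For nonlinear plants, our lower bounds concern algorithms that use the first-order enclosure (2) below. An algorithm that exploits more of a particular nonlinearity may converge where our test fails.

## II. Preliminaries

*Notation.* Inequalities, absolute values and minima of vectors and matrices are entrywise. The box with center $c$ and radius $r\ge0$ is $[c\pm r]=\{x:|x-c|\le r\}$. We write $\mathbf e_s$ for a unit vector and $\mathbf 1$ for the vector of ones. In a directed graph on $\mathcal V=\{1,\dots,N\}$, the set $\mathcal N_i$ consists of $i$ and the agents that send to $i$. A *source component* is a strongly connected component that receives no edge from outside. A superscript denotes an agent, and $r=(r^1,\dots,r^N)$.

We use three known facts.

**Proposition 1 (Nonnegative Matrices).** Let $M\ge0$ be square. If $Mq<q$ for some $q\ge0$, then $M$ is Schur. If $M$ is Schur, then $(I-M)^{-1}\ge0$, so $r\le Mr+b$ implies $r\le(I-M)^{-1}b$.

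**Proposition 2 (Linear Programming [24]).** A feasible maximization program has the same value as its dual, with value $+\infty$ if the dual is infeasible. A finite optimum is attained on a whole minimal face of the feasible set. For rational data, every minimal face contains a point of polynomial bit size, and an optimal such point can be found in polynomial time.

**Proposition 3 (Post Correspondence Problem [25]).** Given five pairs $(\mathsf u_j,\mathsf v_j)$ of binary words, it is undecidable whether $\mathsf u_{j_1}\cdots\mathsf u_{j_l}=\mathsf v_{j_1}\cdots\mathsf v_{j_l}$ for some nonempty index word $j_1\cdots j_l$.

## III. Problem Formulation

As in [1], agents on a fixed graph observe the plant

$$x_{k+1}=f(x_k,w_k)+Gd_k,\qquad y^i_k=C^ix_k+D^iv^i_k+H^id_k,\quad i\in\mathcal V. \tag{1}$$

Here $x_k\in\mathbb R^n$, and the input $d_k\in\mathbb R^p$ is arbitrary. After a shift, the noise satisfies $|w_k|\le\bar w$ and $|v^i_k|\le\bar v^i$. We put $\delta=(\bar w,\bar v^1,\dots,\bar v^N)$.

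**Assumption 1.** There are known matrices $A,B$ and $F,F_w\ge0$ such that, for all $x,c,w$,

$$|f(x,w)-f(c,0)-A(x-c)-Bw|\le F|x-c|+F_w|w|. \tag{2}$$

The interval bounds on the Jacobians in [1, Assumption 1] give (2), with midpoints $A,B$ and radii $F,F_w$. If these bounds hold only on a convex domain, one applies McShane's Lipschitz extension to each component of $f-Ax-Bw$. A *linear plant* has $f=Ax+Bw$, $F=0$ and $F_w=0$.

The next assumption is [1, Assumption 2] written without the singular value decomposition. It is not used in Theorems 1–3.

**Assumption 2.** For every $i$, if $H^id=0$ and $C^iGd\in\operatorname{im}H^i$, then $d=0$.

**Definition 1 (C-ISS Observer).** A deterministic distributed algorithm is a *framer* if, from any bounded initial boxes containing $x_0$, each agent computes boxes $[c^i_k\pm r^i_k]$ containing $x_k$. It is *collectively input-to-state stable* (C-ISS) if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ such that

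$$\|r_k\|\le\beta(\|r_0\|,k)+\alpha(\|\delta\|)$$

for all initial data, noise bounds, noise realizations and inputs.

Noise is measured by its bounds, as in the error dynamics of [1, Lemma 3].

**Problem 1.** Decide whether a C-ISS observer exists and, if so, design one with the smallest radii.

## IV. Distributed Interval Framer Design

### A. Preliminary System Transformation

We remove the unknown input one coordinate at a time. A *gain* for agent $j$ and coordinate $s$ is a pair $g=(\ell,\gamma)$ of row vectors. With $t=\mathbf e_s^\top-\gamma C^j$, the gain is *admissible* if

$$\gamma H^j=0,\qquad tG=\ell H^j. \tag{3}$$

The admissible gains form an affine set $\mathcal K^j_s$, which may be empty.

**Lemma 1 (Input-Free Representation).** Let $x^+=\phi+Gd$, $y=C^jx+D^jv+H^jd$ and $y^+=C^jx^++D^jv^++H^jd^+$. Then every $g\in\mathcal K^j_s$ satisfies

$$x^+_s=t\phi+\ell(y-C^jx-D^jv)+\gamma(y^+-D^jv^+). \tag{4}$$

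*Proof.* Write $x^+_s=t\phi+tGd+\gamma C^jx^+$ and apply (3). ∎

### B. Interval Framer Design

For $g\in\mathcal K^j_s$, define

$$a(g)=|tA-\ell C^j|+|t|F,\qquad b(g)=(|tB|+|t|F_w)\bar w+(|\ell D^j|+|\gamma D^j|)\bar v^j.$$

**Step i) Local update.** For each $s$, agent $j$ uses a gain $g^j_s=(\ell,\gamma)\in\mathcal K^j_s$. It sends the interval with center and radius

$$tf(c^j_k,0)+\ell(y^j_k-C^jc^j_k)+\gamma y^j_{k+1}\qquad\text{and}\qquad a(g^j_s)r^j_k+b(g^j_s). \tag{5}$$

If $\mathcal K^j_s$ is empty, it sends $\mathbb R$.

**Step ii) Network update.** Agent $i$ obtains $[c^i_{k+1}\pm r^i_{k+1}]$ by intersecting the boxes received from $\mathcal N_i$.

**Step iii) Input estimation.** If $\gamma H^j=0$ and $\ell H^j+\gamma C^jG=\mathbf e_s^\top$, then $(d_k)_s$ equals the right side of (4) with $t=-\gamma C^j$ and $\phi=f(x_k,w_k)$. Whenever such rows exist, (5) therefore gives input intervals, which are intersected in the same way. This step does not affect the state boxes.

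We compare this framer with the following class of algorithms. Let $\mathcal S^j_k$ be the set of all

$$x^+=f(c^j_k,0)+A(x-c^j_k)+Bw+u+Gd$$

for which

$$|x-c^j_k|\le r^j_k,\quad |w|\le\bar w,\quad |u|\le Fr^j_k+F_w\bar w,\quad |v|,|v^+|\le\bar v^j,$$

$$y^j_k=C^jx+D^jv+H^jd,\qquad y^j_{k+1}=C^jx^++D^jv^++H^jd^+.$$

For a linear plant, $\mathcal S^j_k$ is exactly the set of successors consistent with the agent's box and its two measurements.

**Definition 2 (Box Recursion).** A *box recursion* is any algorithm in which agent $j$ sends a box containing $\mathcal S^j_k$, and each agent stores a bounded box containing the intersection of the boxes it receives.

**Lemma 2 (Correctness).** Every box recursion is a framer. Steps i)–ii) form a box recursion for any admissible gains, even time-varying and data-dependent ones, provided that the stored boxes are bounded.

*Proof.* By (2), $x_k\in[c^j_k\pm r^j_k]$ implies $x_{k+1}\in\mathcal S^j_k$, and the first claim follows by induction. For $x^+\in\mathcal S^j_k$, Lemma 1 shows that $x^+_s$ differs from the center in (5) by

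$$(tA-\ell C^j)(x-c^j_k)+tBw+tu-\ell D^jv-\gamma D^jv^+.$$

The modulus of this number is at most the radius in (5). ∎

## V. Distributed Resilient Interval Observer Synthesis

### A. Stability of the Observer Design

A *selection* $\sigma$ assigns to every pair $(i,s)$ an agent $j\in\mathcal N_i$ with $\mathcal K^j_s\ne\emptyset$. A *policy* $\pi$ consists of admissible gains and a selection. It defines $M_\pi\ge0$ and $b_\pi\ge0$ by

$$(M_\pi r+b_\pi)^i_s=a(g^j_s)r^j+b(g^j_s),\qquad j=\sigma(i,s).$$

An intersection of intervals is no wider than any of them. Hence the framer with these gains satisfies

$$r_{k+1}\le M_\pi r_k+b_\pi. \tag{6}$$

Next we describe the perturbations that an agent cannot detect. Let $\mathcal P^j(r^j,\delta)$ be the set of all $\xi^+=A\xi+Bw+u+Gd$ for which

$$\begin{gathered}|\xi|\le r^j,\quad |w|\le\bar w,\quad |u|\le Fr^j+F_w\bar w,\quad |v|,|v^+|\le\bar v^j,\\ C^j\xi+D^jv+H^jd=0,\qquad C^j\xi^++D^jv^++H^jd^+=0.\end{gathered} \tag{7}$$

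Define

$$\varphi^j_s(r^j,\delta)=\sup\{\xi^+_s:\xi^+\in\mathcal P^j(r^j,\delta)\},\qquad \mathcal T_\delta(r)^i_s=\min_{j\in\mathcal N_i}\varphi^j_s(r^j,\delta).$$

The constraints (7) are jointly linear in $r^j$ and the other variables. Thus, for $\varepsilon\ge0$, the following is a linear program of polynomial size:

$$\mathrm{LP}(\delta,\varepsilon):\quad \max\ \mathbf 1^\top r\quad\text{s.t.}\quad \xi^{j,s}\in\mathcal P^j(r^j,\delta),\quad 0\le r^i_s\le(\xi^{j,s})_s+\varepsilon\quad\forall i,\ s,\ j\in\mathcal N_i.$$

Its feasible vectors $r$ are exactly those with $0\le r\le\mathcal T_\delta(r)+\varepsilon\mathbf 1$. It contains neither gains nor selections. The gains reappear as multipliers.

**Lemma 3 (Duality).** With $\min\emptyset=+\infty$,

$$\varphi^j_s(r^j,\delta)=\min_{g\in\mathcal K^j_s}\big(a(g)r^j+b(g)\big). \tag{8}$$

The minimum may be restricted to a finite subset of $\mathcal K^j_s$ that does not depend on $(r^j,\delta)$. For rational data, its elements have polynomial bit size, and a minimizer among them can be found in polynomial time.

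**Lemma 4 (Lower Bound).** Run a box recursion with noise bounds $\delta$ along a trajectory on which the noise is zero. If at time $k$ the box of each agent $i$ contains $[x_k\pm r^i]$, then at time $k+1$ it contains $[x_{k+1}\pm\mathcal T_\delta(r)^i]$.

*Proofs.* See Appendix A. ∎

**Theorem 1 (Necessary and Sufficient Conditions for C-ISS).** Let Assumption 1 hold.

1) For given constant admissible gains, Steps i)–ii) are C-ISS if and only if $M_\pi$ is Schur for some selection.

2) The following are equivalent.

- (a) Steps i)–ii) are C-ISS for some constant admissible gains.
- (b) Some box recursion is C-ISS.
- (c) $\mathrm{LP}(0,0)$ has value zero; that is, $0\le r\le\mathcal T_0(r)$ implies $r=0$.

*Proof.* See Appendix C. ∎

**Remark 1 (Relation to [1]).** Use the matrices $U_1,U_2,C_1,C_2,G_2,M_2,\Phi$ of [1, Lemma 1] at agent $j$, and denote the gains there by $T_0,L_0,\Gamma_0$. Put $\Pi=I-G_2M_2C_2$. Eliminating the input produces the vector field $\Pi f-\Phi C_1x$; the factor $\Pi$ is omitted in [1, (15)]. The rows of

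$$L=T_0\Phi U_1^\top+L_0U_2^\top,\qquad \Gamma=(T_0G_2M_2+\Gamma_0)U_2^\top$$

satisfy (3), with $T=I-\Gamma C^j=T_0\Pi$. The corresponding rows $a(g)$ form the entrywise maximum of $|TJ-LC^j|$ over $|J-A|\le F$, and

$$TJ-LC^j=(T_0A^j-L_0C_2)+T_0(\Pi J-\Phi C_1-A^j).$$

The last bracket is the Jacobian of the remainder in [1]. For any bound $\overline F$ on its modulus over the Jacobian interval, our rows are therefore at most those of the comparison matrix $|T_0A^j-L_0C_2|+|T_0|\overline F$. The noise terms compare in the same way. Hence (c) holds whenever [1, Theorem 1] certifies stability. For linear plants the two framers coincide, and part 1 gives the converse for the observer of [1] itself.

### B. Error Minimizing Observer Synthesis

*1) Exact design.* No compromise between agents or coordinates is needed.

**Theorem 2 (Simultaneous Optimality).** Let Assumption 1 and condition (c) of Theorem 1 hold, and fix $\delta$. Then $\mathrm{LP}(\delta,0)$ has a unique optimal vector $r_*$, and the following hold.

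1) There is a policy with a Schur matrix $M_*$ whose constant gains give, on every trajectory,
$$r_k\le r_*+M_*^k(r_0-r_*).$$
For rational data it can be computed in polynomial time.

2) Every box recursion started from boxes containing $[x_0\pm r^i_*]$ has $r_k\ge r_*$ for all $k$ when the noise realization is zero.

3) If each agent uses at time $k$ the minimizers of (8) at its current radius $r^j_k$, then $r_k\le\mathcal T_\delta^k(r_0)$ on every trajectory. Every box recursion started from boxes centered at $x_0$ has $r_k\ge\mathcal T_\delta^k(r_0)$ when the noise realization is zero.

*Proof.* See Appendix D. ∎

The mixed-integer program of [1] minimizes an $\ell_1$ gain, whereas Theorem 2 minimizes the widths for the given $\delta$. By Remark 1 and Proposition 1, the width $2r_*$ is entrywise at most the steady state of the comparison system of [1], for any gains and any Schur selection.

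*2) Distributed design.* Constant gains can also be found from local data and neighbor communication.

> **Algorithm 1** (agent $i$, tolerance $\varepsilon>0$). Set $q^i_0=0$. In round $m=0,1,\dots$:
> 1. Solve the $n$ programs (8) at $q^i_m$, keep the minimizers, and send the values.
> 2. Set $q^i_{m+1}=\mathcal T_\delta(q_m)^i+\varepsilon\mathbf 1$. Stop with failure if an entry is infinite.
> 3. Report success for this round if $q^i_{m+1}-q^i_m<\varepsilon\mathbf 1$.

**Theorem 3 (Distributed Gain Design).** Let Assumption 1 hold. If all agents report success in some round, then the gains of that round make Steps i)–ii) C-ISS, and

$$\limsup_{k\to\infty}r_k\le r_*+\varepsilon(I-M_*)^{-1}\mathbf 1.$$

Conversely, if condition (c) of Theorem 1 holds, all agents report success in every round $m>\kappa\ln\kappa$, where $\kappa=\|r_*/\varepsilon+(I-M_*)^{-1}\mathbf 1\|_\infty$.

*Proof.* See Appendix E. ∎

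CPDN implies $\mathcal T_0(\mathbf 1)<\mathbf 1$. It thus covers only cases in which the noise-free iteration already succeeds in round $m=1$.

## VI. Choice of Coordinates

Condition (c) depends on the coordinates in which boxes are formed. To remove this dependence, give the plant one step of memory:

$$\chi_k=(x_k,x_{k-1},d_{k-1})\in\mathbb R^{2n+p},\qquad \chi_0=(x_0,0,0).$$

Let $E\chi$ be the first block of $\chi$. Then $\chi_{k+1}=\hat f(\chi_k,w_k)+\hat Gd_k$, where $\hat f(\chi,w)=(f(E\chi,w),E\chi,0)$ and $\hat Gd=(Gd,0,d)$.

Take a matrix $P$ of full column rank and a left inverse $Q$. The vector $z_k=P\chi_k$ obeys the *lifted plant*

$$\begin{gathered}z_{k+1}=P\hat f(Qz_k,w_k)+P\hat Gd_k,\\ y^i_k=C^iEQz_k+D^iv^i_k+H^id_k,\qquad 0=(I-PQ)z_k.\end{gathered} \tag{9}$$

Every agent treats the last identity as a noise-free measurement. Thus (9) has the form (1), and it satisfies Assumption 1 with remainder matrices $|PE^\top|F|EQ|$ and $|PE^\top|F_w$. An initial box $[c\pm r]$ for $x_0$ gives the box $[PE^\top c\pm|PE^\top|r]$ for $z_0$. A box $[c\pm r]$ for $z_k$ gives the box $[Qc\pm|Q|r]$ for $\chi_k$. A C-ISS observer for (9) is therefore a C-ISS observer for (1), and it also bounds the input.

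**Theorem 4 (Existence of an Observer for Linear Plants).** For a linear plant satisfying Assumption 2, the following are equivalent.

- (a) Some distributed algorithm, with arbitrary memory and messages, is C-ISS.
- (b) For every source component $\mathcal C$, with stacked matrices $C^{\mathcal C}$ and $H^{\mathcal C}$,
$$\operatorname{rank}\begin{bmatrix}A-\lambda I&G\\ C^{\mathcal C}&H^{\mathcal C}\end{bmatrix}=n+p\qquad\text{for all }\lambda\in\mathbb C,\ |\lambda|\ge1. \tag{10}$$
- (c) For some $P$ and some constant gains, Steps i)–ii) applied to (9) are C-ISS.

If there is only one source component and the rank in (10) drops only at points with $|\operatorname{Re}\lambda|+|\operatorname{Im}\lambda|<1$, then $P$ can be taken square.

*Proof.* See Appendix F, where $P$ is constructed from the global data. ∎

One could exploit (10) by relaying every measurement through the network, but the messages would then grow with $N$. In the square case, Theorem 4 needs $2n+p$ intervals per message and one exchange per step, for every $N$.

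**Corollary 1 (Small Nonlinearities).** Let Assumption 2 and (10) hold. There are $P$, constant gains and $\eta>0$ such that Steps i)–ii) applied to (9) are C-ISS for every $f$ satisfying Assumption 1 with this $A$ and with $\|F\|_\infty\le\eta$.

*Proof.* Theorems 4 and 1 give a Schur policy for $F=0$. Admissibility does not depend on $F$. The matrix $M_\pi$ depends continuously on $F$ and does not depend on $B$ or $F_w$. ∎

It is natural to try memoryless coordinates $z=Px$, that is, (9) with $\chi=x$, $E=I$, $\hat f=f$ and $\hat G=G$. For these, no computable criterion exists.

**Theorem 5 (Undecidability without Memory).** Consider rational linear plants with $n\le8$ that satisfy Assumption 2 and are observed by six agents on a complete graph. It is undecidable whether there is a matrix $P$ of full column rank for which some box recursion in the coordinates $z=Px$ is C-ISS.

*Proof.* See Appendix G. ∎

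## VII. Illustrative Examples and Comparisons

### A. A Nonlinear Plant on a Path

Let $x_1^+=2x_1+\sin x_2+w$ and $x_2^+=d$, on the path $1\to2\to\cdots\to N$ with $N\ge3$. Odd agents measure $x_2$, agent 1 also measures $x_1$, and even agents measure nothing.

Assumption 2 fails at the even agents. The row-sum requirement of CPDN fails at every agent $i\ge3$, because every available row for $x_1$ has first entry 2. However, $0\le r\le\mathcal T_0(r)$ gives $r^i_2=0$ for all $i$, then $r^1_1=0$, and then $r^i_1\le2r^{i-1}_1$ for $i\ge2$. Hence $r=0$, and Theorems 1–3 apply.

### B. A Plant That Needs Memory

Let $x^+=d$, $y^1=d-2x+v^1$ and $y^2=d-3x+v^2$, with $|v^i|\le\bar v$ and two-way communication. Each agent has one admissible gain, with $a(g)=2$ and $a(g)=3$ respectively. So $\mathcal T_0(\mathbf 1)\ge\mathbf 1$, and no box recursion in $x$ is C-ISS.

Condition (10) nevertheless holds. Take

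$$z_k=(x_k-d_{k-1},\ d_{k-1}-2x_{k-1},\ d_{k-1}-3x_{k-1}).$$

After one step, both agents have radii at most $(0,\bar v,\bar v)$. Since $x=z_1+3z_2-2z_3$, the state radius is at most $5\bar v$.

### C. Unstable Local Zeros

Let $x^+=(x_2,x_3,d)$, $H^i=0$, $C^1=(6,-5,1)$ and $C^2=(20,-9,1)$, with two-way communication. Assumption 2 holds. The zero dynamics of agent $i$ fill the plane $\ker C^i$, with eigenvalues $\{2,3\}$ and $\{4,5\}$ respectively. The two planes meet in a line, so the joint condition [15, Assumption 2] fails.

The agents have no common zero, so Theorem 4 gives a C-ISS observer with seven intervals per message. On the other hand, [14], [15] allow agent-dependent unknown inputs without a rank condition, which Theorem 4 does not cover.

## VIII. Conclusion and Future Work

For plants with bounded Jacobians, linear programs determine both the stabilizability and the best worst-case accuracy of box recursions, and the gains can be designed in a distributed way. For linear plants under the local rank condition, interval intersection in suitable coordinates succeeds whenever any distributed algorithm does. We leave open the analogue of Theorem 4 without that condition, for large nonlinearities, and for graphs whose links are attacked.

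## References

[1] M. Khajenejad, S. Brown, S. Martínez. Distributed resilient interval observer synthesis for nonlinear discrete-time systems. arXiv:2401.15511, 2024.

[2] M. Khajenejad, S. Brown, S. Martínez. Distributed interval observers for bounded-error LTI systems. arXiv:2209.01279, 2022.

[3] M. Khajenejad, S. Brown, S. Martínez. Distributed resilient interval observers for bounded-error LTI systems subject to false data injection attacks. arXiv:2303.11407, 2023.

[4] T. Pati, M. Khajenejad, S. Z. Yong. Optimal interval observers for bounded Jacobian nonlinear dynamical systems. arXiv:2410.09279, 2024.

[5] C. Briat, M. Khammash. Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays. *Automatica* 74, 2016.

[6] B. T. Polyak. Extended superstability in control theory. *Avtomatika i Telemekhanika*, no. 4, 2004.

[7] S. Park, N. C. Martins. Design of distributed LTI observers for state omniscience. *IEEE Trans. Autom. Control* 62, 2017.

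[8] A. Mitra, S. Sundaram. Distributed observers for LTI systems. *IEEE Trans. Autom. Control* 63, 2018.

[9] Y. Li, Y. Cong, S. Wang, M. Guay, J. Dong. Asymptotic boundedness of distributed set-membership filtering. arXiv:2509.14106, 2025.

[10] X. Wang, H. Su, F. Zhang, G. Chen. A robust distributed interval observer for LTI systems. *IEEE Trans. Autom. Control* 68, 2023.

[11] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra Appl.* 50, 1983.

[12] G. Yang, A. Barboni, H. Rezaee, T. Parisini. State estimation using a network of distributed observers with unknown inputs. *Automatica* 146, 2022.

[13] G. Disarò, G. Fattore, M. E. Valcher. Distributed state estimation for discrete-time LTI systems in the presence of unknown inputs. *IEEE Trans. Autom. Control*, 2025.

[14] R. Zhao, G. Yang, T. Parisini, B. Chen. Distributed unknown input observer design: a geometric approach. arXiv:2603.18335, 2026.

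[15] R. Zhao, G. Yang, N. Bastianello, B. Chen. Distributed state estimation for discrete-time systems with unknown inputs: an optimization approach. arXiv:2604.11588, 2026.

[16] R. E. Moore. *Interval Analysis*. Prentice-Hall, 1966.

[17] S. Gaubert, E. Goubault, A. Taly, S. Zennou. Static analysis by policy iteration on relational domains. *ESOP*, 2007.

[18] T. Gawlitza, H. Seidl. Precise relational invariants through strategy iteration. *CSL*, 2007.

[19] Y. Li, A. Rantzer. Exact dynamic programming for positive systems with linear optimal cost. arXiv:2306.02072, 2023.

[20] Y. Li, D. Bertsekas. Semilinear dynamic programming: analysis, algorithms, and certainty equivalence properties. arXiv:2501.04668, 2025.

[21] R. D. Nussbaum. Convexity and log convexity for the spectral radius. *Linear Algebra Appl.* 73, 1986.

[22] V. D. Blondel, Y. Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.* 31, 2010.

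[23] D. P. Bertsekas, H. Yu. Stochastic shortest path problems under weak conditions. MIT LIDS Report 2909, 2013.

[24] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[25] T. Neary. Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. *STACS*, 2015.

[26] V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.

## Appendix

### A. Proofs of Lemmas 3 and 4

*Lemma 3.* The program defining $\varphi^j_s$ is feasible at zero. Attach multipliers $\ell$ and $\gamma$ to the two equations in (7). The Lagrangian is

$$(tA-\ell C^j)\xi+tBw+tu-\ell D^jv-\gamma D^jv^++(tG-\ell H^j)d-\gamma H^jd^+.$$

Since $d$ and $d^+$ are free, its supremum is finite exactly when (3) holds. It then equals $a(g)r^j+b(g)$. Proposition 2 gives (8).

The objective in (8) is a nonnegative combination of the moduli of finitely many affine functions of $g$. These functions do not depend on $(r^j,\delta)$. Prescribing their signs covers $\mathcal K^j_s$ by finitely many polyhedra, and on each of these the objective is affine and bounded below. By Proposition 2, it suffices to keep one point, of polynomial size, from each minimal face of each polyhedron. To find an optimal such point, solve (8), identify a polyhedron containing the solution, and optimize over that polyhedron. ∎

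*Lemma 4.* The hypothesis says that $|x_k-c^j_k|+r^j\le r^j_k$. Put

$$u_0=f(x_k,0)-f(c^j_k,0)-A(x_k-c^j_k),$$

so that $|u_0|\le F|x_k-c^j_k|$. Take any variables satisfying (7). In the definition of $\mathcal S^j_k$, use the state $x_k+\xi$, the remainder $u_0+u$, the inputs $d_k+d$ and $d_{k+1}+d^+$, and the same $w,v,v^+$. All constraints hold, and the successor is $x_{k+1}+\xi^+$. Hence

$$\mathcal S^j_k\supseteq x_{k+1}+\mathcal P^j(r^j,\delta).$$

The set $\mathcal P^j(r^j,\delta)$ is symmetric about zero. So the box sent by $j$ contains $[x_{k+1}\pm\varphi^j(r^j,\delta)]$. Intersecting over $j\in\mathcal N_i$ proves the claim. ∎

### B. A Lemma on Minima of Positive Affine Maps

**Lemma 5.** Let $\mathcal T(r)=\min_\pi(M_\pi r+b_\pi)$ over a finite nonempty family with $M_\pi,b_\pi\ge0$. Suppose that, for each $r\ge0$, a single $\pi$ attains the minimum in all entries. The following are equivalent.

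- (i) The only $r\ge0$ with $r\le M_\pi r$ for all $\pi$ is zero.
- (ii) Some $M_\pi$ is Schur.

In that case, for each $\varepsilon\ge0$, the set $\{r\ge0:r\le\mathcal T(r)+\varepsilon\mathbf 1\}$ has a greatest element $q(\varepsilon)$. For some $\pi$ with $M_\pi$ Schur,

$$q(\varepsilon)=\mathcal T(q(\varepsilon))+\varepsilon\mathbf 1=(I-M_\pi)^{-1}(b_\pi+\varepsilon\mathbf 1). \tag{11}$$

If $\varepsilon>0$, every $\pi$ attaining the minimum at $q(\varepsilon)$ has this property, and the iterates $q_0=0$, $q_{m+1}=\mathcal T(q_m)+\varepsilon\mathbf 1$ increase to $q(\varepsilon)$.

*Proof.* If $M_\pi$ is Schur and $0\le r\le M_\pi r$, then $r\le M_\pi^kr\to0$. So (ii) implies (i).

Assume (i) and let $\varepsilon>0$. The iterates increase because $\mathcal T$ is monotone. Hence $q_m\le q_{m+1}\le M_\pi q_m+b_\pi+\varepsilon\mathbf 1$ for every $\pi$. If the iterates were unbounded, a limit point of $q_m/\|q_m\|$ would contradict (i). They therefore converge to some $q=\mathcal T(q)+\varepsilon\mathbf 1$.

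Let $\pi$ attain the minimum at $q$. Then $M_\pi q<q$, so $M_\pi$ is Schur and (11) holds for $q$. Any $r\ge0$ with $r\le\mathcal T(r)+\varepsilon\mathbf 1$ satisfies $r\le M_\pi r+b_\pi+\varepsilon\mathbf 1$. Proposition 1 gives $r\le q$.

Since the family is finite, one $\pi$ satisfies (11) along a sequence $\varepsilon\downarrow0$. Passing to the limit gives (11) at $\varepsilon=0$. The same comparison shows that the limit is the greatest element. ∎

### C. Proof of Theorem 1

*Part 1.* If $M_\pi$ is Schur, then (6) gives $r_k\le M_\pi^kr_0+(I-M_\pi)^{-1}b_\pi$. Since $b_\pi$ is linear in $\delta$, the observer is C-ISS.

Conversely, suppose it is C-ISS. Its boxes are bounded, so selections exist. Take $\delta=0$ and initial boxes centered at $x_0$. By (4), if all stored centers equal $x_k$, then all bounded intervals sent are centered at the entries of $x_{k+1}$. Thus the boxes remain concentric, and

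$$r_{k+1}=\min_\pi M_\pi r_k,$$

where $\pi$ ranges over the selections for the given gains. If a nonzero $r\ge0$ satisfied $r\le M_\pi r$ for all these $\pi$, then $r_0\ge r$ would give $r_k\ge r$ for all $k$. This contradicts C-ISS, so Lemma 5 yields a Schur selection.

*Part 2.* Lemma 2 shows that (a) implies (b).

Suppose that (c) fails, so $0\le r\le\mathcal T_0(r)$ for some $r\ne0$. Run any box recursion with $\delta=0$ from boxes containing $[x_0\pm r^i]$. By Lemma 4, its boxes contain $[x_k\pm r^i]$ for all $k$. Hence (b) fails.

Finally, assume (c). If some pair $(i,s)$ had $\mathcal K^j_s=\emptyset$ for all $j\in\mathcal N_i$, then $\mathcal T_0(\cdot)^i_s=+\infty$, and the unit vector at $(i,s)$ would violate (c). So selections exist.

Consider the policies whose gains lie in the finite sets of Lemma 3. For a given $r$, choose each $g^j_s$ to minimize (8), and then choose the best neighbor for each $(i,s)$. The first choice does not depend on the receiving agent. Hence $\mathcal T_\delta(r)=\min_\pi(M_\pi r+b_\pi)$, and one policy attains all entries. Condition (c) is condition (i) of Lemma 5 for this family. Therefore some $M_\pi$ is Schur, and part 1 gives (a). ∎

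### D. Proof of Theorem 2

Apply Lemma 5 to the family just constructed. The greatest feasible vector $q(\varepsilon)$ is the unique optimal $r$ of $\mathrm{LP}(\delta,\varepsilon)$. Put $r_*=q(0)$, and let $(M_*,b_*)$ come from the policy in (11) at $\varepsilon=0$. Subtracting $r_*=M_*r_*+b_*$ from (6) and iterating proves the bound in part 1.

Part 2 follows from Lemma 4 and $\mathcal T_\delta(r_*)=r_*$. In part 3, equations (5) and (8) give $r_{k+1}\le\mathcal T_\delta(r_k)$, and monotonicity yields the upper bound. Lemma 4 yields the lower bound.

It remains to compute the policy. For $\pi$ in the family with $M_\pi$ Schur, put $q_\pi(\varepsilon)=(I-M_\pi)^{-1}(b_\pi+\varepsilon\mathbf 1)$. For any $\pi'$ in the family, the entries of

$$M_{\pi'}q_\pi(\varepsilon)+b_{\pi'}+\varepsilon\mathbf 1-q_\pi(\varepsilon) \tag{12}$$

are affine in $\varepsilon$. By Lemma 3 and Cramer's rule, the bit size of their coefficients is bounded by a fixed polynomial in the input size. Hence there is $\varepsilon_0=2^{-\tau}$, with $\tau$ a fixed polynomial in the input size, such that each entry is either identically zero or has no zero in $(0,\varepsilon_0]$.

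Solve $\mathrm{LP}(\delta,\varepsilon_0)$, and use Lemma 3 to find a policy $\pi$ attaining the minimum at $q(\varepsilon_0)$. By Lemma 5, $M_\pi$ is Schur and (12) is nonnegative at $\varepsilon_0$ for all $\pi'$. It is then nonnegative at $0$. So $q_\pi(0)\le\mathcal T_\delta(q_\pi(0))$, which gives $q_\pi(0)\le r_*$. The reverse inequality follows from $r_*\le M_\pi r_*+b_\pi$. Thus $\pi$ satisfies (11) at $\varepsilon=0$, as required. ∎

### E. Proof of Theorem 3

Success in round $m$ means $\mathcal T_\delta(q_m)<q_m$. The gains of that round and the best neighbors form a policy with $M_\pi q_m+b_\pi<q_m$. Hence $M_\pi$ is Schur, and the conditions of Theorem 1 hold. By (6), Proposition 1 and Lemma 5,

$$\limsup_k r_k\le(I-M_\pi)^{-1}b_\pi\le q_m\le q(\varepsilon)\le r_*+\varepsilon(I-M_*)^{-1}\mathbf 1.$$

The last step uses $q(\varepsilon)\le M_*q(\varepsilon)+b_*+\varepsilon\mathbf 1$.

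For the converse, write $q=q(\varepsilon)$. The same last step gives $q\le\kappa\varepsilon\mathbf 1$, and $\kappa\ge1$. We claim that $q_m\ge(1-\alpha_m)q$, where $\alpha_m=(1-1/\kappa)^m$. This holds for $m=0$. Because $b_\pi\ge0$, we have $\mathcal T_\delta(\theta q)\ge\theta\,\mathcal T_\delta(q)$ for $0\le\theta\le1$. So the claim for $m$ implies

$$q_{m+1}\ge(1-\alpha_m)(q-\varepsilon\mathbf 1)+\varepsilon\mathbf 1=(1-\alpha_m)q+\alpha_m\varepsilon\mathbf 1\ge(1-\alpha_{m+1})q.$$

Consequently $q_{m+1}-q_m\le\alpha_mq\le\kappa e^{-m/\kappa}\varepsilon\mathbf 1$. This is less than $\varepsilon\mathbf 1$ when $m>\kappa\ln\kappa$. ∎

### F. Proof of Theorem 4

The discussion after (9) shows that (c) implies (a).

*(a) implies (b).* Suppose that $(\xi,d)\ne0$ is a complex null vector of the matrix in (10), with $|\lambda|\ge1$. Assumption 2 forces $\xi\ne0$. The real and imaginary parts of $(\lambda^k\xi,\lambda^kd)$ are noise-free trajectories with zero outputs in $\mathcal C$, and for at least one of them the state does not tend to zero.

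Choose initial boxes containing both its initial state and $0$. The agents of $\mathcal C$ receive nothing from outside, so they compute the same boxes as on the zero trajectory. These boxes contain both states, and their radii cannot tend to zero.

*(b) implies (c).* The construction extends the successive observability decomposition of [8]. The new difficulty is that different agents propagate their errors by different maps.

**Step 1: The local maps.** For $\chi\in\mathbb R^{2n+p}$ with $\xi=E\chi$, define

$$R^j\chi=(A\xi+Gd,\ \xi,\ d),\quad\text{where}\quad C^j\xi+H^jd=0,\quad C^j(A\xi+Gd)\in\operatorname{im}H^j.$$

By Assumption 2, at most one such $d$ exists. So $R^j$ is a linear map defined on a subspace, and it depends on $\chi$ only through $E\chi$. We write $R^j(Z)$ for the image of the part of $Z$ that lies in its domain.

For any $P$ of full column rank and any $r\ge0$, put $Z^j=\{\chi:|P\chi|\le r^j\}$. For the plant (9), the constraints (7) give $\mathcal P^j(r^j,0)=PR^j(Z^j)$. Writing $P_s$ for the rows of $P$, the inequality $r\le\mathcal T_0(r)$ becomes

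$$r^i_s\le\max\{P_s\chi^+:\chi^+\in R^j(Z^j)\}\qquad\text{for all }i,\ s\text{ and }j\in\mathcal N_i. \tag{13}$$

By Theorem 1, it suffices to find $P$ for which (13) forces $r=0$.

**Step 2: Rows collected along a walk.** Fix a source component $\mathcal C$ and $j_0\in\mathcal C$, and set $U_0=\mathbb R^{2n+p}$. Given $(U_m,j_m)$, call $j\in\mathcal C$ *neutral* if $R^j(U_m)=U_m$. If every agent of $\mathcal C$ is neutral, stop and put $U=U_m$.

Otherwise, take a shortest directed path in $\mathcal C$, possibly of length zero, from $j_m$ to the set of agents that are not neutral. Call its endpoint $j_{m+1}$. Since $\dim R^{j_{m+1}}(U_m)\le\dim U_m$, we have $U_m\not\subseteq R^{j_{m+1}}(U_m)$. Choose a row $P_{m+1}$ that vanishes on $R^{j_{m+1}}(U_m)$ but not on $U_m$, and set $U_{m+1}=U_m\cap\ker P_{m+1}$. The process stops after $2n+p-\dim U$ rows.

**Step 3: Rows for the remaining subspace.** For $j\in\mathcal C$ we have $R^j(U)=U$, so $R^j$ is defined on all of $U$ and is bijective there.

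These bijections coincide. Indeed, for $\chi\in U$ and $j,l\in\mathcal C$, there is $\chi'\in U$ with $R^j\chi=R^l\chi'$. Comparing middle blocks gives $E\chi=E\chi'$. Hence $R^l\chi=R^l\chi'=R^j\chi$.

Call the common map $S$, and let $S\chi=\lambda\chi$ with $\chi\ne0$ in the complexification of $U$. Then $\lambda\ne0$ and $\lambda\chi=(A\xi+Gd,\xi,d)$, where $\xi=E\chi$. Thus $(\xi,d)\ne0$, $\lambda\xi=A\xi+Gd$, and $C^j\xi+H^jd=0$ for all $j\in\mathcal C$. So the rank in (10) drops at $\lambda$, and (b) shows that $S$ is Schur.

If $U\ne\{0\}$, fix coordinates on $U$, and choose $\mu\in(0,1)$ and $L\ge1$ with $\|S^L\|_\infty\le\mu^L$. The norm

$$\|\chi\|_*=\max_{0\le l<L}\mu^{-l}\|S^l\chi\|_\infty$$

satisfies $\|S\chi\|_*\le\mu\|\chi\|_*$. Extend the $L\dim U$ linear functionals that define it to $\mathbb R^{2n+p}$, and append them as rows.

The rows of Steps 2 and 3 together have full column rank. Let $P$ stack these rows over all source components.

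**Step 4: Verification.** Let $r\ge0$ satisfy (13), and fix $\mathcal C$. Say that agent $j$ *has level $m$* if $r^j$ vanishes on the rows $P_1,\dots,P_m$ of Step 2. This implies $Z^j\subseteq U_m$. By (13), an agent of level $m$ that is neutral for $U_m$ passes level $m$ to every agent that hears it.

Agent $j_0$ has level 0. Suppose that $j_m$ has level $m$. All agents before $j_{m+1}$ on the chosen path are neutral, so $j_{m+1}$ has level $m$. The choice of $P_{m+1}$ and (13) with $i=j=j_{m+1}$ then give it level $m+1$. When the process stops, all agents are neutral, so the final level spreads through $\mathcal C$. Thus $Z^i\subseteq U$ for every $i\in\mathcal C$.

If $U\ne\{0\}$, let $\vartheta$ be the largest entry of $r^i$ on the rows of Step 3. Then $\|\chi\|_*\le\vartheta$ on $Z^i$, and (13) with $j=i$ gives $\vartheta\le\mu\vartheta$. So $\vartheta=0$. In either case, $Z^i=\{0\}$ for all $i\in\mathcal C$.

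Finally, if $Z^j=\{0\}$ and $j\in\mathcal N_i$, then (13) gives $r^i=0$, and hence $Z^i=\{0\}$. Every agent is reachable from a source component, so $r=0$.

**Step 5: The square case.** Under the last hypothesis of the theorem, every eigenvalue of $S$ has $|\operatorname{Re}\lambda|+|\operatorname{Im}\lambda|<1$. Take a real Jordan basis of $U$, scaled so that the off-diagonal blocks are small. Then $\|S\|_\infty<1$, so we may take $L=1$, and $P$ has $2n+p$ rows. ∎

### G. Proof of Theorem 5

For invertible rational matrices $X_0,\dots,X_5$, consider the plant

$$x_{k+1}=d_k,\qquad y^j_k=x_k-X_jd_k,\quad j=0,\dots,5,$$

on the complete graph. Assumption 2 holds because each $H^j$ is invertible. For a word $\omega=j_1\cdots j_l$, put $X_\omega=X_{j_1}\cdots X_{j_l}$, with $X_\omega=I$ for the empty word. The *orbit* of $\xi$ is the set of all $X_\omega\xi$. In the coordinates $z=Px$,

$$\varphi^j_s(r^j,0)=\max\{P_s\xi:|PX_j\xi|\le r^j\}.$$

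**Step 1: A suitable $P$ exists if and only if every nonzero orbit is unbounded.** Let $\mathcal O$ be a bounded nonzero orbit, and let $P$ have full column rank. Put $r^i_s=\sup_{\xi\in\mathcal O}|P_s\xi|$. Then $r\ne0$, and $X_j\mathcal O\subseteq\mathcal O$ gives $r\le\mathcal T_0(r)$. By Theorem 1, no box recursion is C-ISS.

Conversely, suppose that all nonzero orbits are unbounded. By compactness of the unit sphere, there is $L$ such that

$$\max_{|\omega|\le L}\|X_\omega\xi\|_\infty\ge2\|\xi\|_\infty\qquad\text{for all }\xi. \tag{14}$$

Let $P$ stack the matrices $X_\omega$ with $|\omega|\le L$, and let $0\le r\le\mathcal T_0(r)$. Put $Z=\bigcup_i\{\xi:|P\xi|\le r^i\}$ and $\vartheta=\max_{\xi\in Z}\|\xi\|_\infty$.

We show by induction on $|\omega|\le L$ that $\|X_\omega\xi\|_\infty\le\vartheta$ on $Z$. This is clear for the empty word. If $P_s$ is a row of $X_{\omega'}X_j$, then for every $i$,

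$$r^i_s\le\varphi^j_s(r^j,0)\le\max_{\xi'\in Z}\|X_{\omega'}\xi'\|_\infty\le\vartheta,$$

which gives the induction step. Now (14) yields $2\vartheta\le\vartheta$. So $Z=\{0\}$ and $r\le\mathcal T_0(r)=0$, and Theorem 1 applies.

**Step 2: Encoding the correspondence problem.** We adapt the rank-one reset of Blondel and Tsitsiklis [26] so that all matrices are invertible. Take an instance of Proposition 3 over the alphabet $\{1,2\}$. We may assume that no pair consists of two empty words, since such an instance is trivially solvable.

For an index word $\omega$ over $\{1,\dots,5\}$, let $\alpha,\beta\in[0,1)$ be the ternary fractions whose digits are the concatenations $\mathsf u_\omega$ and $\mathsf v_\omega$. Put $\theta=9^{-|\mathsf u_\omega|-|\mathsf v_\omega|}$ and

$$\psi(\omega)=(1,\ \alpha,\ \beta,\ \alpha^2,\ \alpha\beta,\ \beta^2,\ \theta,\ \alpha\theta)^\top.$$

Prepending an index $j$ changes $\alpha$ and $\beta$ by rational affine maps with positive slopes, and multiplies $\theta$ by a positive rational. Hence $\psi(j\omega)=X_j\psi(\omega)$, where $X_j$ is rational and lower triangular with positive diagonal.

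Let $h=(1,0,0,-1,2,-1,0,1)$, so that $h\psi(\omega)=1+\alpha\theta-(\alpha-\beta)^2$. There are three cases.

- The vector $\psi_0$ of the empty word has $h\psi_0=1$.
- If $\mathsf u_\omega\ne\mathsf v_\omega$, then $\theta\le(\alpha-\beta)^2\le1$, so $0\le h\psi(\omega)\le1$.
- If $\omega$ is a solution, then $\alpha=\beta>0$, so $h\psi(\omega)>1$.

The matrix $\Lambda=\psi_0h$ is idempotent. Therefore $X_0=(I+\Lambda)/2$ is invertible, and $X_0^k\to\Lambda$.

Let $W$ be the largest subspace of $\ker h$ that is invariant under $X_1,\dots,X_5$. It is computable by rational linear algebra, and it is also invariant under $X_0$. The six matrices induce invertible rational maps on $\mathbb R^8/W$. We use these maps to define the plant.

If the instance has no solution, the convex hull of $0$ and all $\psi(\omega)$ is bounded and invariant under $X_1,\dots,X_5$ and $\Lambda$, hence also under $X_0$. Since $\psi_0\notin W$, the quotient has a bounded nonzero orbit.

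Suppose instead that $\omega$ is a solution, and let $\xi\notin W$. Then $hX_{\omega'}\xi\ne0$ for some word $\omega'$. The closure of the orbit of $\xi$ contains the vectors

$$(\Lambda X_\omega)^k\Lambda X_{\omega'}\xi=(h\psi(\omega))^k\,(hX_{\omega'}\xi)\,\psi_0,\qquad k\ge0.$$

So $h$ is unbounded on that orbit. Since $h$ descends to the quotient, every nonzero orbit there is unbounded.

By Step 1, a suitable $P$ exists exactly when the instance has a solution. Proposition 3 completes the proof. ∎
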